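# A sublinear time strongly polynomial parallel algorithm for maximum weight bipartite matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic parallel algorithm that finds a maximum weight matching in a bipartite graph with $n$ nodes on each side and arbitrary real weights in $n^{3/4}\log^{O(1)} n$ time, using polynomially many processing elements. The algorithm accesses the weights only through additions, subtractions and comparisons, each counted as one step. To our knowledge, the best published strongly polynomial bounds are linear in $n$ up to logarithmic factors. Our main tool is an auction that runs at all real prices simultaneously. We combine it with a count of short walks to find a balanced cut, solve the two sides in parallel, and merge the answers.

*Key words:* Parallel algorithms, Strongly polynomial algorithms, Bipartite matching

## 1 Introduction

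A *matching* in a graph is a set of edges with no shared endpoint. In the *maximum weight bipartite matching* (MWBM) problem, each edge of a bipartite graph carries a real weight, and we seek a matching of largest total weight. A parallel time bound is *strongly polynomial* if it depends only on the size of the graph, with operations on weights counted as single steps. Throughout, the number of processing elements is polynomial, and $\tilde O$ hides powers of $\log n$.

With polynomially bounded integer weights, the problem can be solved in randomized polylogarithmic time [2,3]. Bipartite matching was recently placed in NC [4,5]. Larger weights are usually handled by scaling. For integer weights up to $C$, Goldberg, Plotkin and Vaidya [6] obtain time $\tilde O(n^{2/3}\log C)$. A bound with a factor $\log C$ is at least linear once the weights have $n$ bits.

For arbitrary weights, $n$ successive shortest path computations take $\tilde O(n)$ time. See [7,8] for strongly polynomial parallel flow algorithms. Even for the greedy matching, which is the optimum for weights that are distinct powers of two, the known $\tilde O(\sqrt{|E|})$ bound [9] is linear on dense graphs.

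Fayyazi, Kaeli and Meleis [1] asked how far the strongly polynomial time can be reduced. They stated a bound of $O(n/\omega)$ with $n^{O(\omega)}$ processing elements for each fixed $\omega$. Their search step needs a heaviest simple alternating cycle, a task that in general includes the Hamiltonian cycle problem, so we do not rely on their result.

We prove a deterministic bound of $\tilde O(n^{3/4})$ with one fixed polynomial number of processing elements. We have not tried to make this polynomial or the constants small. Whether MWBM is in NC remains open.

Several ingredients have known sources. The view of matching as a market is due to Shapley and Shubik [10]. Our update rule is a variant of the proportional allocation rule of Agrawal, Zadimoghaddam and Mirrokni [11]. We apply it to a graph with one copy of each node for every real price, a lifting similar to that of Ishikawa [12]. The merge step is a parametric method in the style of Karp and Orlin [13], and Lemma 10 uses ball growing [14].

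Section 2 reduces the problem to finding a suitable cut. Section 3 develops the auction. Section 4 uses it to find the cut and proves the main theorem.

## 2 Definitions and preliminary results

Let $U$ be a set of $n$ *buyers* and $V$ a set of $n$ *goods*. Put $X=U\cup V$ and $N=2n$. After padding the graph and giving missing and negative edges weight zero, it suffices to find a heaviest perfect matching in the complete bipartite graph with weights $w_{uv}$.

We assume that no cycle has alternating weight sum zero. To arrange this, add distinct powers of a sufficiently small positive number to the weights. The perturbation is carried symbolically and used only to break ties.

**Prices.** A *price vector* $y\in\mathbb R^V$ is always extended to buyers by
$$y_u=\min_v\,(y_v-w_{uv}).$$
This extension is monotone and commutes with adding a constant. The *slack* of an edge $uv$ is $y_v-w_{uv}-y_u\ge 0$.

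An *assignment* is a map $M:U\to V$. Write $d_v=|M^{-1}(v)|$. A good is *empty* if $d_v=0$, and its *excess* is $(d_v-1)^+$. The *defect* of $M$ is its total excess, which equals the number of empty goods. We say that $y$ *supports* $M$ if every edge $(u,M(u))$ has slack zero. In that case every price vector $q$ satisfies
$$q_u-y_u\le q_{M(u)}-y_{M(u)}.\tag{1}$$
We often use that $\sum_u f(M(u))$ and $\sum_v f(v)$ differ by at most the defect whenever $0\le f\le 1$.

A price vector is *$k$-good* if it supports an assignment of defect at most $k$. The set of $k$-good vectors is closed and is invariant under adding a constant. In proofs, $\iota$ denotes a sufficiently small positive number.

**Boxes.** A *box* is a set $\{y:L\le y\le H\}$, where $L\le H$ are price vectors. Its *width* at $x\in X$ is $H_x-L_x$. It is a *$k$-box* if it contains a $k$-good vector. An *equilibrium* of the box is a pair $(y,M)$ such that $y$ lies in the box and supports $M$, every empty good has $y_v=L_v$, and every good with positive excess has $y_v=H_v$.

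Define the *value* of an assignment to be its weight minus a charge of $L_v$ for the first buyer at each good $v$ and $H_v$ for each further buyer. By minimum cost flow duality, equilibria exist, and their assignments are exactly those of maximum value.

**Lemma 1:** A $k$-box has an equilibrium of defect at most $k$.

**Proof:** Let $y^\circ$ lie in the box and support $M^\circ$ of defect at most $k$. Let $(y,M)$ be an equilibrium of the box enlarged by $\iota$ on both sides, and put $\delta=y-y^\circ$. Applying (1) twice gives
$$\delta_{M(u)}\le\delta_u\le\delta_{M^\circ(u)}.\tag{2}$$
The set $P=\{v:\delta_v>0\}$ contains every good with positive excess under $M$, and no empty good. Hence the defect of $M$ is $|M^{-1}(P)|-|P|\le |(M^\circ)^{-1}(P)|-|P|\le k$. Let $\iota\to0$ along a subsequence on which $M$ is constant and $y$ converges. □

**Parameters.** Fix
$$\alpha=10^{-7},\quad J=\lceil\log_2N\rceil+2,\quad \kappa_0=1/\lceil n^{1/4}\rceil,\quad \kappa_1=\kappa_0/\alpha,\quad \kappa_2=\kappa_1/\alpha,$$
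$$K=10\kappa_2n,\quad D=2J/\kappa_0,\quad \Gamma=10^{J+1},\quad m=\lceil\log_2(10^4D\Gamma)\rceil .$$
Let $\varepsilon=\kappa_0/(C_0J)$ for a sufficiently large integer constant $C_0$, and let $\beta=1+\varepsilon$. Let $T=12J\Delta$, where $\Delta$ is the least positive integer for which $\varepsilon T\ge\log_\beta n$. Then
$$K=O(n^{3/4}),\qquad D=\tilde O(n^{1/4}),\qquad T=\tilde O(n^{1/2}),\qquad m=O(\log n).$$
We assume that $n$ exceeds a large constant. In particular, $\kappa_2\le1/10$.

A set $Z\subseteq X$ is *nearly closed* for a box if every assignment of defect at most $K$ that is supported by a vector in the box has $O(KJ)$ edges between $Z$ and $X\setminus Z$. The implied constant is absolute. A *split* consists of a $K$-box and a nearly closed set $Z$ with $\alpha N/2\le|Z|\le(1-\alpha/2)N$.

**Lemma 2:** Given a split, the problem reduces to two disjoint instances with at most $(1-\alpha/4)N$ nodes each, which can be solved in parallel, and $\tilde O(K)$ further time.

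**Proof:** By Lemma 1, some assignment $M^*$ of maximum value has defect at most $K$ and $O(KJ)$ crossing edges. Thus the numbers of buyers and goods in $Z$ differ by $O(KJ)$. Move that many nodes across the cut to equalize them. Let $\pi(M)$ be the defect of $M$ plus its number of edges crossing the new cut. Then $\pi(M^*)=O(KJ)$. Solve the two sides, and let $M$ be the union of the answers.

For $\lambda\ge0$, call an assignment *$\lambda$-optimal* if it maximizes value minus $\lambda\pi$. The assignment $M$ is best among those with $\pi=0$, so it is $\lambda$-optimal for large $\lambda$. Consider its residual graph on $X$ and a sink. Each arc has a *gain*, which is its effect on the value, and a *cost* in $\{-1,0,1\}$, which is its effect on $\pi$. An assignment is $\lambda$-optimal exactly when no residual cycle has gain greater than $\lambda$ times its cost.

Suppose $M$ is $\lambda$-optimal. Let $\lambda'$ be the largest ratio of gain to cost among closed walks of positive cost with at most $N+1$ arcs, or $-\infty$ if there is none. We find it in polylogarithmic time by $(\max,+)$ matrix products that keep track of length and cost. We have $\lambda'\le\lambda$. Lowering $\lambda$ cannot make a cycle of nonpositive cost improving, so $M$ is also $\max(\lambda',0)$-optimal.

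If $\lambda'\le0$, stop. Otherwise take a shortest closed walk attaining $\lambda'$. It decomposes into cycles whose gain is exactly $\lambda'$ times their cost, and one of them has positive cost. The walk is therefore a single cycle. Augmenting along it preserves $\lambda'$-optimality and increases $\pi$.

An assignment that is $\lambda$-optimal for some $\lambda>0$ has $\pi\le\pi(M^*)$. So we stop after $O(KJ)$ augmentations, with an assignment of defect $O(KJ)$ that is heaviest among assignments with the same numbers $d_v$. Successive shortest paths from goods with excess to empty goods preserve this property. After $O(KJ)$ of them we have a heaviest perfect matching. □

## 3 Providing price profiles and nearly closed sets

A *profile* $\phi$ consists of a nondecreasing, right-continuous step function $\phi_v:\mathbb R\to\{0,\dots,T\}$ for each good $v$. For $t=1,\dots,T$, its *level* $Q(t)$ is the vector
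$$Q_v(t)=\inf\{p:\phi_v(p)\ge t\}.$$
Levels may have infinite entries. For a buyer, put $\phi_u(q)=\max_v\phi_v(q+w_{uv})$. Then for every node $x$, the number of levels with $Q_x(t)\le p$ is $\phi_x(p)$.

The *load* of good $v$ at price $p$ is
$$\Lambda_v(p)=\sum_{u\in U}\frac{\beta^{\phi_v(p)}}{\sum_{v'\in V}\beta^{\phi_{v'}(p-w_{uv}+w_{uv'})}} .$$
Adding one constant to all the functions does not change any load. Raising other values while keeping $\phi_v(p)$ fixed cannot increase $\Lambda_v(p)$. We refer to these two facts as *monotonicity of loads*.

A *supply* consists of nondecreasing, right-continuous step functions $s_v:\mathbb R\to[0,\infty]$ with at most two jumps each, such that $s_v(-\infty)<1<s_v(\infty)$.

**Lemma 3:** Given a supply, we can compute in $\tilde O(T)$ time a profile with finite levels such that $\Lambda_v(p)\le\beta s_v(p)$ wherever $\phi_v(p)>0$, and $\Lambda_v(p)\ge s_v(p)/\beta$ wherever $\phi_v(p)<T$.

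**Proof:** Start with $\phi=0$ and run $T$ steps of the following *auction*. Simultaneously for all $v$ and all real $p$, add one to $\phi_v(p)$ if $\Lambda_v(p)<s_v(p)$.

If $p<p'$ and $\phi_v(p)=\phi_v(p')$, then $\Lambda_v(p')\le\Lambda_v(p)$ and $s_v(p')\ge s_v(p)$. An increment at $p$ thus forces one at $p'$. Since the values are integers, $\phi_v$ remains nondecreasing, and so it never has more than $T$ jumps. The new jumps lie among the jumps of $s_v$ and the old jumps translated by numbers $w_{uv}-w_{uv'}$. We sort these candidates and evaluate the loads, which are rationals of polynomial length. A step therefore takes polylogarithmic time.

A step multiplies $\Lambda_v(p)$ by a factor in $[1,\beta]$ if it increments $\phi_v(p)$, and by a factor in $[1/\beta,1]$ otherwise. The first bound follows by considering the last step that incremented $\phi_v(p)$. The second follows by considering the last step that did not. At very low and very high prices every load stays equal to $1$. Hence $\phi_v(-\infty)=0$ and $\phi_v(\infty)=T$, and the levels are finite. □

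**Lemma 4:** Let $\phi$ be a profile and $y$ a price vector. If $\phi_v(-\infty)=0$ for all $v$, then
$$\sum_u\phi_u(y_u)\le\varepsilon nT+\sum_v\ \sum_{t:\,Q_v(t)\le y_v}\Lambda_v(Q_v(t)).\tag{3}$$
If $\phi_v(\infty)=T$ for all $v$, then, writing $\Lambda_v(p-)$ for the left limit,
$$\sum_u\bigl(T-\phi_u(y_u)\bigr)\ge-\varepsilon nT+\sum_v\ \sum_{t:\,Q_v(t)> y_v}\Lambda_v(Q_v(t)-).\tag{4}$$

**Proof:** Let $G_u(q)=\log_\beta\sum_v\beta^{\phi_v(q+w_{uv})}$, so that $G_u\ge\phi_u$. This expression is convex in the vector of exponents, and its partial derivatives are the contributions of $u$ to the loads. Each jump of $G_u$ is therefore at most the sum of the jumps of the exponents weighted by these contributions just after the jump. It is at least the same sum weighted by the contributions just before the jump.

For (3), start from $G_u(-\infty)=\log_\beta n\le\varepsilon T$ and add the jumps at points $q\le y_u$. These involve only prices $q+w_{uv}\le y_v$. For (4), use $G_u(\infty)\le T+\varepsilon T$ and the jumps at points $q>y_u$. These include every jump of $\phi_v$ above $y_v$. Now sum over $u$. □

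Call a profile *$\kappa$-stable* if every price vector $y$ satisfies
$$\sum_u\phi_u(y_u)-\sum_v\phi_v(y_v)\le\kappa nT.$$
By Lemma 4, either of the following conditions implies $(\kappa+\varepsilon)$-stability:

- (i) every $\phi_v(-\infty)=0$, and the load is at most $1+\kappa$ wherever $\phi>0$;
- (ii) every $\phi_v(\infty)=T$, and the load is at least $1-\kappa$ wherever $\phi<T$.

Suppose $\phi$ is $\kappa$-stable and $y$ supports $M$ of defect at most $k$. For every real $s$, stability at $y+s$ and (1) give
$$\#\bigl\{(u,t):\ Q_u(t)-y_u\le s<Q_{M(u)}(t)-y_{M(u)}\bigr\}\le(\kappa n+k)T.\tag{5}$$

For a profile with finite levels, its *center* is $Q(T/2)$ and its *middle box* is the box from $Q(T/3)$ to $Q(2T/3)$.

**Lemma 5:** The middle box of a $\kappa$-stable profile with finite levels is a $3\kappa n$-box.

**Proof:** Take an equilibrium $(y,M)$ of the middle box enlarged by $\iota$. Since $\phi_u(y_u)\ge\phi_{M(u)}(y_{M(u)})$, stability gives $\sum_v(d_v-1)\phi_v(y_v)\le\kappa nT$. Goods with positive excess have $\phi_v(y_v)\ge2T/3$, and empty goods have $\phi_v(y_v)<T/3$. So the defect is at most $3\kappa n$. Let $\iota\to0$. □

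For $z\in\mathbb R^V$ and $\kappa\in\{\kappa_0,\kappa_1,\kappa_2\}$, let $P(z,\kappa)$ be the profile of Lemma 3 for the supply that equals $1-\kappa$ below $z_v$ and $1+\kappa$ from $z_v$ on. It satisfies (i) and (ii) with $2\kappa$ in place of $\kappa$, so it is $3\kappa$-stable. The next lemma shows that if $z$ is mostly close to a good vector, then so is this profile, however small the distance is.

**Lemma 6:** Let $Q$ denote the levels of $P(z,\kappa)$.

(a) Let $y$ be $k$-good, with $|z_v-y_v|\le r$ for all but $b$ goods. Put $F=3b+(k+3\varepsilon n)/\kappa$. Then for all but $36F$ nodes $x$, both $Q_x(T/6)$ and $Q_x(5T/6)$ are within $r$ of $y_x$.

(b) At least $n/3$ goods have $Q_v(T/6)\ge z_v$, and at least $n/3$ have $Q_v(5T/6)\le z_v$.

**Proof:** (a) Let $A$ and $A'$ be the sums of $\phi_x(y_x-r-\iota)$ over goods and over buyers, respectively. Apply (3) at $y-r-\iota$. Except at $b$ goods, every load that occurs is at most $\beta(1-\kappa)$. Therefore
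$$A-kT\le A'\le(1-\kappa)A+(2\varepsilon n+3\kappa b)T.$$
This gives $A\le FT$ and $A'\le2FT$, so at most $18F$ nodes have $Q_x(T/6)<y_x-r$.

Similarly, let $B$ and $B'$ be the sums of $T-\phi_x(y_x+r)$. Applying (4) at $y+r$ gives
$$B+kT\ge B'\ge(1+\kappa)B-(3\varepsilon n+2\kappa b)T.$$
Thus $B\le FT$ and $B'\le 2FT$, so at most $18F$ nodes have $Q_x(5T/6)>y_x+r$.

(b) Let $y$ minimize the convex function
$$-\sum_uy_u+\sum_v\bigl((1+\kappa/4)y_v+\kappa|y_v-z_v|\bigr).$$
A minimum exists because $\sum_vy_v-\sum_uy_u$ is bounded below. By optimality, there is a fractional assignment on the edges of slack zero with $d_v=1+\kappa/4+\kappa\sigma_v$, where $\sigma_v\in[-1,1]$ is the sign of $y_v-z_v$ whenever these differ. Since $\sum_vd_v=n$, at least $3n/8$ goods have $y_v\ge z_v$.

For $p<y_v$ we have $s_v(p)\le d_v-\kappa/4$. Hence (3) at $y-\iota$ gives
$$\sum_vd_v\phi_v(y_v-\iota)\le\varepsilon nT+\beta\sum_v(d_v-\kappa/4)\phi_v(y_v-\iota).$$
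So $\sum_v\phi_v(y_v-\iota)\le12\varepsilon nT/\kappa$, and at most $72\varepsilon n/\kappa\le n/24$ goods have $Q_v(T/6)<y_v$. This proves the first claim.

For the second, replace $+\kappa/4$ by $-\kappa/4$. Now at least $3n/8$ goods have $y_v\le z_v$, and $s_v(p-)\ge d_v+\kappa/4$ for $p>y_v$. Inequality (4) gives $\sum_v(T-\phi_v(y_v))\le12\varepsilon nT/\kappa$, and the same count applies. □

**Lemma 7:** Given a $k$-box, we can compute in $\tilde O(T)$ time a $(k+\kappa_0n)$-box inside it whose width at every node is at most $2^{-m}$ times the old width.

**Proof:** Run the auction with supply $0$ below $L_v$, supply $1$ on $[L_v,H_v)$, and supply $\infty$ from $H_v$ on. All levels lie in the box. Let $(t_1,t_2)$ be either $(1,T/2)$ or $(T/2,T)$. We claim that the box from $Q(t_1)$ to $Q(t_2)$ is a $(k+12\varepsilon n)$-box.

Move each side of this smaller box outward by $2\iota$, unless it coincides with the corresponding side of the old box. Let $(y,M)$ be an equilibrium of the result. Then $L\le y\le H$.

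Apply (3) at $y-\iota$ to $\psi=(\phi-t_1)^+$. By monotonicity of loads, all loads that occur are at most $\beta$. Hence $\sum_v(d_v-1)\psi_v(y_v-\iota)\le2\varepsilon nT$. Empty goods contribute zero. A good with positive excess and $y_v<H_v$ has $\psi_v(y_v-\iota)\ge t_2-t_1\ge T/3$. So the total excess at goods with $y_v<H_v$ is at most $6\varepsilon n$.

Next apply (4) at $y$ to $\min(\phi+T-t_2,T)$. All loads that occur are at least $1/\beta$, which gives $\sum_v(1-d_v)(t_2-\phi_v(y_v))^+\le2\varepsilon nT$. Goods with positive excess contribute zero. So at most $6\varepsilon n$ empty goods have $y_v>L_v$.

Let $y^\circ$ in the old box support $M^\circ$ of defect at most $k$, and put $\delta=y-y^\circ$. Reassign $u$ to $M^\circ(u)$ whenever $\delta_{M(u)}=\delta_{M^\circ(u)}=0$. By (2), $y$ supports the resulting assignment. Let $h$ count the buyers with $\delta_{M^\circ(u)}>0\ge\delta_{M(u)}$. The new excess is bounded as follows.

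- On $\{\delta>0\}$, it is at most the excess of $M^\circ$ there, minus $h$, plus $6\varepsilon n$ for the empty goods.
- On $\{\delta=0\}$, it is at most the excess of $M^\circ$ there, plus $h$.
- On $\{\delta<0\}$, it is at most $6\varepsilon n$.

The total is at most $k+12\varepsilon n$. Letting $\iota\to0$ proves the claim.

At each node, at least one of the two smaller boxes has at most half the old width. Give a node weight $2^{-j}$ if its width has been halved in $j$ earlier repetitions. One of the two choices reduces the total weight to at most $3/4$ of its value, and we make that choice. After $O(m+\log n)$ repetitions, the total weight is at most $2^{-m}$. The defect bound has grown by $O(J\varepsilon n)\le\kappa_0n$. □

We now turn profiles into nearly closed sets. From here on, *stable* means $3\kappa_2$-stable. Let $\phi$ be a stable profile with finite levels. A *bracket* with base $\phi$ consists of two lists $\mathcal A$ and $\mathcal B$ of price vectors. The list $\mathcal A$ contains the $\Delta$ consecutive levels of $\phi$ starting at $2T/3$, and $\mathcal B$ contains the $\Delta$ consecutive levels ending at $T/3$. Each list may also contain $\Delta$ consecutive finite levels of one further stable profile.

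The *outer width* at a node is its largest entry in $\mathcal A$ minus its smallest entry in $\mathcal B$. The *inner width* is its $\Delta$-th largest entry in $\mathcal A$ minus its $\Delta$-th smallest entry in $\mathcal B$.

**Lemma 8:** Given a bracket and $c>0$, we can compute in $\tilde O(T)$ time a $K$-box inside the middle box of the base, together with a nearly closed set $Z$. The set $Z$ contains every node of outer width at most $c$ and no node of inner width at least $4c$.

**Proof:** Apply Lemma 7 to the middle box. By Lemma 5 the result is a $K$-box. Let $y$ be any vector in it that supports an assignment $M$ of defect at most $K$. With $f(s)=\min(1,(s/c-1)^+)$, define
$$a_x=\min\Bigl(1,\frac1\Delta\sum_{q\in\mathcal A}f(q_x-y_x)\Bigr),\qquad b_x=\min\Bigl(1,\frac1\Delta\sum_{q\in\mathcal B}f(y_x-q_x)\Bigr).$$
By (1), $a_u\le a_{M(u)}$ and $b_u\ge b_{M(u)}$. Averaging (5) over $s\in[c,2c]$ and over $s\in[-2c,-c]$ gives
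$$\sum_u(a_{M(u)}-a_u)+\sum_u(b_u-b_{M(u)})=O(KT/\Delta)=O(KJ).\tag{6}$$

For $0<\theta<1/2$, let $Z_\theta=\{x:a_x<\theta,\ b_x<\theta\}$. A node of outer width at most $c$ has $a_x=b_x=0$. A node of inner width at least $4c$ has $a_x=1$ or $b_x=1$. So $Z_\theta$ contains and excludes the required nodes. It remains to choose $\theta$ without knowing $y$ or $M$.

Using square brackets for indicators, put
$$R_x=[a_x<\theta](1-b_x)-[b_x<\theta](1-a_x),\qquad R(\theta)=\sum_uR_u-\sum_vR_v .$$
The sum $\sum_u(R_u-R_{M(u)})$ differs from $R(\theta)$ by at most $2K$. For $v=M(u)$,
$$R_u-R_v=[a_u<\theta\le a_v](1-b_u)+[b_v<\theta\le b_u](1-a_v)-[a_v<\theta](b_u-b_v)-[b_u<\theta](a_v-a_u).$$
If the edge $uv$ crosses $Z_\theta$, then one of the first two terms is at least $1/2$. By (6), the number of crossing edges is therefore at most $2R(\theta)+O(KJ)$. The same identity gives
$$R(\theta)\le2K+\#\{u:a_u<\theta\le a_{M(u)}\}+\#\{u:b_{M(u)}<\theta\le b_u\}.\tag{7}$$

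Nodes of inner width at least $4c$ have $R_x=0$. At all other nodes, replacing $y$ by the lower corner of the $K$-box approximates $a_x$ and $b_x$ to within $\eta=8\cdot2^{-m}<1/(32N)$. Consider the multiples of $1/(16N)$ in $(0,1/2)$, and discard those within $\eta$ of one of these approximations. At least $4N$ values of $\theta$ remain. For each of them we know $Z_\theta$ exactly and $R(\theta)$ to within $1$. By (6) and (7), the average of $R(\theta)$ over these values is $O(KJ)$.

Choose the value with the smallest computed $R(\theta)$. This choice does not depend on $(y,M)$, so $Z_\theta$ is nearly closed. □

**Lemma 9:** Let $\phi$ and $\phi'$ be stable profiles with finite levels $Q$ and $Q'$. Let $g$ be the center of $\phi$, let $c\ge0$, and let $t\in\{T/4,T/2\}$. Suppose that:

- $Q(T/4)$ and $Q(3T/4)$ are within $c$ of $g$ at all but $n/10$ nodes;
- at least $n/4$ goods have $Q'_v(T-t+\Delta)\le g_v+c$;
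- at least $n/4$ goods have $Q'_v(t-\Delta)\ge g_v-c$.

Then either $Q'(t)$ and $Q'(T-t)$ are within $8c$ of $g$ at all but $\alpha N$ nodes, or we can compute a split in $\tilde O(T)$ time.

**Proof:** Suppose more than $\alpha N/2$ nodes have $Q'_x(T-t)>g_x+8c$. Form a bracket with base $\phi$, adding to $\mathcal A$ the $\Delta$ levels of $\phi'$ that start at $T-t$. These nodes have inner width greater than $8c$. Let $4c'$ be the least of their inner widths. At least $n/4-n/10$ goods have outer width at most $2c<c'$. Lemma 8 with parameter $c'$ gives a split.

If instead more than $\alpha N/2$ nodes have $Q'_x(t)<g_x-8c$, add to $\mathcal B$ the $\Delta$ levels of $\phi'$ that end at $t$, and argue in the same way. □

## 4 Sublinear parallel MWBM algorithm

The search for a split computes profiles that are concentrated on smaller and smaller scales. To skip many scales at once, it estimates price differences from walks along edges of small slack.

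Let $H$ be a subgraph on the node set $X$. A *walk* has exactly $D$ steps, and each step either follows an edge of $H$ or stays in place. Its *sum* adds $w_{uv}$ for each step from a buyer $u$ to a good $v$, and subtracts $w_{uv}$ for each step from $v$ to $u$. A set $A$ is *thin* if $N/4\le|A|\le(1-2\alpha)N$ and at most $\kappa_0N$ nodes outside $A$ have a neighbor in $A$.

**Lemma 10:** Each of the following can be done in $\tilde O(D)$ time.

(a) Find a thin set, or establish that at least $(1-4\alpha)N^2$ ordered pairs of nodes are joined by a walk. If $H$ is a forest, find a thin set.

(b) For all nodes $\rho$ and goods $v$, compute a number $z^\rho_v$ that lies in every interval containing the sums of more than $3/4$ of the walks from $\rho$ to $v$, provided such walks exist.

**Proof:** (a) In a forest, delete a node that leaves components of size at most $N/2$, and collect components until their total size reaches $N/4$.

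Otherwise, maintain a set of centers and a radius whose ball has at least $(1-2\alpha)N$ nodes. Start with all nodes and radius zero. Divide the centers into two halves, and keep the half with the larger ball, which has at least $N/4$ nodes. Increase the radius by $1/\kappa_0$. If the ball still has fewer than $(1-2\alpha)N$ nodes, one of the new layers has at most $\kappa_0N$ nodes, and the ball just inside that layer is thin. If this never happens, we end with one center and radius at most $D/2$.

(b) Fix $\rho$. For each length $j$ and endpoint, keep the number of walks and a list of $20D$ numbers whose distribution function is uniformly within $j/(20D)$ of that of the sums. The distribution for length $j+1$ is a mixture of translates of those for length $j$. Form the same mixture of the lists and keep $20D$ equally spaced quantiles. This adds at most $1/(20D)$ to the error. Output the median of the final list, or $0$ if there is no walk. □

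Call a profile *sharp with radius $c$* if $Q(T/4)$ and $Q(3T/4)$ are within $c$ of its center at all but $\alpha N$ nodes.

The search runs in rounds. Round $i$ starts with a profile $\phi^i$ of the form $P(\cdot,\kappa_0)$, which has levels $Q^i$ and center $g^i$ and is sharp with radius $c_i$. It also has node sets $S^\circ_{i-1}\subseteq S_{i-1}$. Initially $\phi^1=P(0,\kappa_0)$, $c_1=\max_x(Q^1_x(T)-Q^1_x(1))$, and $S_0^\circ=S_0=X$.

Let $H_i$ consist of the edges with both ends in $S_{i-1}$ whose slack under $g^i$ is at most $4\Gamma c_i$. For $j=0,\dots,J$, put $t_j=T/4+j\Delta$, so that $t_J=T/3$. Round $i$ is as follows.

1. If $c_i=0$, or $|X\setminus S_{i-1}|\ge\alpha N$, or Lemma 10(a) finds a thin set in $H_i$, then set $g^{i+1}=g^i$, perform Step 5, and finish by Lemma 13.

2. The *guesses* are $g^i$ and the vectors $z^\rho$ of Lemma 10(b) for $H_i$. For each guess $z$ in parallel, apply Lemma 7 to the middle box of $P(z,\kappa_1)$. Find the least $r\ge0$ such that the resulting box has width at most $r$ at all but $2000\alpha n$ goods. Keep the box with the smallest $r$, and let $z'$ be its lower corner.

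3. Apply Lemma 9 to $\phi=P(z',\kappa_2)$ and $\phi'=P(z',\kappa_0)$, with $c=2r$ and $t=T/4$. Return a split if one is found. Otherwise set $\phi^{i+1}=\phi'$ and $c_{i+1}=32r$.

4. Translate $\phi^{i+1}$ along the price axis so that $0$ is a median of $g^{i+1}_v-g^i_v$ over the goods. Apply Lemma 9 to $\phi^i$ and $\phi^{i+1}$, with $c=c_i$ and $t=T/2$. Return a split if one is found.

5. For $j=0,\dots,J$, let
$$W_j=\Bigl\{x\in S_{i-1}:\ \max\bigl(Q^i_x(T-t_j)-Q^i_x(t_j),\ |g^{i+1}_x-g^i_x|\bigr)>10^{j+1}c_i\Bigr\}.$$
Choose $j_i<J$ with $|W_{j_i}|\le2|W_{j_i+1}|$. Set
$$e_i=10^{j_i+1}c_i,\qquad S_i=S_{i-1}\setminus W_{j_i+1},\qquad S_i^\circ=S_{i-1}^\circ\setminus W_{j_i}.$$

Step 3 returns to the smallest parameter $\kappa_0$. This keeps the defect from accumulating over the rounds.

**Lemma 11:** Every step is well defined, and a round takes $\tilde O(T+D)$ time. Whenever $\phi^{i+1}$ is produced, it is sharp with radius $c_{i+1}\le c_i/(100\Gamma)$. Moreover, if some guess is within $r_0$ of a $9\kappa_0n$-good vector at all but $10\alpha n$ goods, then
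$$c_{i+1}\le r_0/(100D\Gamma).\tag{8}$$
In Step 5, $|W_0|\le2\alpha N$.

**Proof:** For such a guess, Lemma 6(a) applies with $F\le40\alpha n$. The middle box therefore has width at most $2r_0$ at all but $2000\alpha n$ goods. So $r\le2^{1-m}r_0$, which gives (8). By Lemma 5, the middle box of $\phi^i$ contains a $9\kappa_0n$-good vector. Since $\phi^i$ is sharp, the guess $g^i$ qualifies with $r_0=c_i$.

The box kept in Step 2 contains a $10\kappa_1n$-good vector $y'$, and $y'$ is within $r$ of $z'$ at all but $2000\alpha n$ goods. Apply Lemma 6(a) to $y'$ and $P(z',\kappa_2)$, with $F\le6011\alpha n$. Outside a set of fewer than $n/40$ nodes, the levels from $T/6$ to $5T/6$ are within $2r$ of the center, and so is $z'$ at goods. Together with Lemma 6(b) for $P(z',\kappa_0)$, this verifies the hypotheses of Lemma 9 in Step 3. If no split is found, its conclusion makes $\phi^{i+1}$ sharp with radius $32r$.

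In Step 4, the hypotheses follow from the sharpness of both profiles, the choice of the translation, and $c_{i+1}\le c_i$. If no split is found, then $|g^{i+1}-g^i|\le8c_i$ at all but $\alpha N$ nodes. Hence $|W_0|\le2\alpha N$, and this also holds when Step 5 is called from Step 1. The sets $W_j$ decrease and $2^{J-1}>N$, so $j_i$ exists. The time bound follows from Lemmas 3, 7, 9 and 10. □

We record a direct consequence of Step 5:
$$\text{on }S_i,\text{ both }g^{i+1}\text{ and the whole middle box of }\phi^i\text{ are within }\Gamma c_i\text{ of }g^i.\tag{9}$$

**Lemma 12:** The search has $O(D\log n)$ rounds.

**Proof:** By (9), an edge of $H_{i+1}$ has slack at most $4\Gamma c_{i+1}+2\Gamma c_i\le4\Gamma c_i$ under $g^i$. Thus $H_{i+1}\subseteq H_i$.

Suppose round $i+2$ starts. Then $c_{i+1}>0$. Say that an ordered pair of nodes *drops* if it is joined by a walk in $H_i$ and at most $3/4$ of its walks remain in $H_{i+2}$. We claim that at least $\alpha N^2$ pairs drop.

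Suppose not. By Lemma 10(a), at most $4\alpha N^2$ pairs have no walk in $H_i$. So there is a node $\rho$ that keeps more than $3/4$ of its walks to all but $5\alpha N=10\alpha n$ nodes. Let $y$ be a $9\kappa_0n$-good vector in the middle box of $\phi^{i+1}$. Each edge of $H_{i+2}$ belongs to $H_{i+1}$ and has both ends in $S_{i+1}$. By (9), its slack under $y$ is at most $6\Gamma c_{i+1}$.

Every walk in $H_{i+2}$ from $\rho$ to $v$ therefore has a sum within $r_0=6D\Gamma c_{i+1}$ of $y_v-y_\rho$. By Lemma 10(b), the guess $z^\rho$ of round $i$ is within $r_0$ of the $9\kappa_0n$-good vector $y-y_\rho$ at all but $10\alpha n$ goods. Now (8) gives $c_{i+1}\le0.06\,c_{i+1}$, a contradiction.

Each pair starts with at most $N^D$ walks, so it drops for only $O(D\log n)$ even values of $i$. The bound follows. □

**Lemma 13:** If the search stops in Step 1, a split can be computed in $\tilde O(T+D)$ further time.

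**Proof:** Let $\ell$ be the last round. We have $|X\setminus S_\ell|\le5\alpha N$, because each round removes at most $2\alpha N$ nodes. The choice of the $j_i$ then gives $|X\setminus S_\ell^\circ|\le10\alpha N$. Also, $e_{i+1}\le e_i/100$.

Combine all rounds into two profiles:
$$\psi^-_v(p)=\max_{i\le\ell}\bigl(\phi^i_v(p-3e_i)-t_{j_i}\bigr)^+,\qquad \psi^+_v(p)=\min_{i\le\ell}\min\bigl(T,\ \phi^i_v(p+3e_i)+t_{j_i}\bigr).$$
At any point, compare the load with that of the profile attaining the maximum or minimum. By monotonicity of loads, $\psi^-$ satisfies (i) and $\psi^+$ satisfies (ii), both with $2\kappa_0$. So both are stable, with no loss from the number of rounds. Form a bracket with base $\phi^\ell$, adding the top $\Delta$ levels of $\psi^+$ to $\mathcal A$ and the bottom $\Delta$ levels of $\psi^-$ to $\mathcal B$.

Consider a good in $S^\circ_\ell$. There the levels of $\phi^i$ from $t_{j_i}$ to $T-t_{j_i}$ are within $e_i$ of $g^i$, and $|g^i-g^\ell|\le2e_i$. The added levels of $\psi^+$ are thus at most $g^\ell$ at this good, and those of $\psi^-$ are at least $g^\ell$. Its outer width is at most $e_\ell$.

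At every node $x$, and for all $i,i'\le\ell$, the inner width is at least
$$\bigl(Q_x^{i}(T-t_{j_i+1})-3e_i\bigr)-\bigl(Q_x^{i'}(t_{j_{i'}+1})+3e_{i'}\bigr).$$
Suppose $x\in S_{i-1}\setminus S_i$. If $Q^i_x(T-t_{j_i+1})-Q^i_x(t_{j_i+1})>10e_i$, use this bound with $i'=i$. Otherwise $|g_x^{i+1}-g^i_x|>10e_i$, so $i<\ell$, and we use rounds $i$ and $i+1$ in the appropriate order. In both cases the inner width exceeds $4e_i\ge4e_\ell$.

Apply Lemma 8, with $4c$ equal to the least inner width outside $S_\ell$. We obtain a $K$-box and a nearly closed set $Z\subseteq S_\ell$ that contains all goods of $S_\ell^\circ$. If $S_\ell=X$, simply take $Z=X$ and the middle box of $\phi^\ell$. If $|X\setminus Z|\ge\alpha N$, we have a split.

Otherwise the search stopped because it found a thin set or because $c_\ell=0$. In the latter case all edges of $H_\ell$ have slack zero, so $H_\ell$ is a forest by our assumption on the weights. In either case Lemma 10(a) provides a thin set $A$.

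The set $Z\cap A$ has between $N/4-\alpha N$ and $(1-2\alpha)N$ nodes. Let a vector in the box support an assignment of defect at most $K$. By (9), every edge of this assignment with both ends in $Z$ belongs to $H_\ell$. At most $\kappa_0N+K$ such edges cross $A$. Hence $Z\cap A$ is nearly closed and gives a split. □

**Theorem 14:** A maximum weight matching in a bipartite graph with $n$ nodes on each side and arbitrary real weights can be found deterministically in $\tilde O(n^{3/4})$ parallel time with polynomially many processing elements. The weights are accessed only through additions, subtractions and comparisons, each counted as one step.

**Proof:** By Lemmas 11, 12 and 13, we find a split in time $\tilde O(D(T+D))=\tilde O(n^{3/4})$. By Lemma 2, we solve two instances in parallel, each smaller by a constant factor, and then spend $\tilde O(K)=\tilde O(n^{3/4})$ time merging them. Instances of constant size are solved directly. The times along the recursion decrease geometrically. The instances at each depth are disjoint, so the number of processing elements remains polynomial.

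Loads and walk counts are rationals of polynomial length, computed from the outcomes of comparisons. In Lemma 8 we work with $ca_x$, $cb_x$, $c\theta$ and $cR(\theta)$, so we never divide by a quantity derived from the weights. All remaining multipliers and denominators are polynomially bounded integers. After clearing denominators, each multiplication is carried out with $O(\log n)$ additions.

Every stored real number is thus an integer combination of the weights with coefficients of polynomial length. In particular, the symbolic perturbation of Section 2 costs only a polylogarithmic factor in time, and for integer weights all numbers have length polynomial in the input size. □
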